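# Two inventory gains rule out strong compact linear formulations of capacitated assembly lot sizing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies capacitated lot sizing in an assembly system whose $m$ components have inventory gains. If all components have the same gains and the horizon is fixed, then a linear formulation of polynomial size is exact for Wagner–Whitin costs. It is shown that any two distinct constant gains, however close, destroy this property. There are instances with 73 periods and constant capacities for which every linear formulation that is independent of the costs, and has at most quasi-polynomial size, has integrality gap $m^{\Omega(1/(\log\log m\,\log\log\log m))}$ for some time-varying setup costs. Such a formulation needs $2^{m^{\Omega(1/\log\log m)}}$ inequalities in the worst case to attain a constant gap. These bounds allow auxiliary variables and use no complexity assumption. Under the exponential time hypothesis, a ratio of the same order as the first bound is also out of reach of polynomial time algorithms.

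**Key words:** Lot sizing, inventory gains, multilevel production, assembly systems, extended formulations, integrality gap.

## 1 Introduction

In the capacitated assembly lot sizing problem, an end item is built from components according to a product structure that is a tree. The end item has a demand in each of $n$ periods. A component can be produced in a period, up to its capacity, if it is set up and the components that go into it are available. Anything produced may be stored. The aim is to meet the demand at minimum setup, production and holding cost.

Waterer (2007) introduced inventory gains into lot sizing: each unit of component $j$ stored at the end of period $t$ becomes $\mu^j_t>0$ units in the next period. He showed that for a single item the gains can be removed by rescaling each period, so that classical algorithms and formulations carry over. The rescaling does not preserve constant capacities, and he proved that the constant capacity problems become NP-hard. For multilevel production he rescaled each component separately. This leaves time dependent production multipliers, and for the resulting problem he proposed an echelon stock reformulation. It remained unclear how much of the classical theory survives when the components have different gains.

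This paper answers that question for capacitated assembly systems with constant gains and a fixed horizon of at least 73 periods. With one gain, the problem with setup costs only has an exact linear formulation of polynomial size. With any two gains, for example 1 and 0.99, every linear formulation of quasi-polynomial size has a worst case integrality gap of

$$m^{\Omega(1/(\log\log m\,\log\log\log m))},$$

where $m$ is the number of components.

A formulation may use auxiliary variables and may depend in any way on the constraint data, but not on the costs. The bound therefore covers echelon stock and multicommodity reformulations (Clark and Scarf, 1960; Pochet and Wolsey, 2006), and any inequalities they imply, in the way that multicommodity formulations imply the dicut collection inequalities of Rardin and Wolsey (1993). It still holds after adding the convex hulls of all subproblems with polylogarithmically many components, or after polylogarithmically many rounds of the Sherali–Adams procedure. Methods that do use the costs are covered by a second, conditional, theorem on approximation.

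Related covering and lot sizing problems behave much better. Single item capacitated lot sizing has a fully polynomial approximation scheme (van Hoesel and Wagelmans, 2001) and a relaxation with gap two (Carnes and Shmoys, 2015). Uncapacitated assembly systems with stationary setup costs and nonnegative echelon holding costs have a 2-approximation (Levi, Roundy and Shmoys, 2006). Exact formulations of knapsack polytopes can require superpolynomial size (Pokutta and Van Vyve, 2013), yet quasi-polynomial size suffices for gap $2+\varepsilon$ in the minimum knapsack problem (Bazzi, Fiorini, Huang and Svensson, 2018).

With a fixed horizon, the constraints of an assembly system have bounded treewidth. Bienstock and Muñoz (2018) give compact formulations of such mixed integer programs if the constraints may be slightly violated. Bienstock and Chen (2024) show that exact solution is NP-hard for linear systems with indicator variables and very small width. The lower bounds for approximate formulations of Braun, Fiorini, Pokutta and Steurer (2015), Chan, Lee, Raghavendra and Steurer (2016), and Kothari, Meka and Raghavendra (2017) concern problems of unbounded width. The difficulty in the present setting is that a subassembly communicates with the rest of the system through a bounded number of real quantities, and extra setups never cause infeasibility. If many binary choices are stored as the digits of one quantity, then a single extra setup can typically alter all of the lower digits.

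The encoding used here makes any such alteration raise the number of charged setups by half. It adapts the sum-check protocol of Lund, Fortnow, Karloff and Nisan (1992) and the folding of committed vectors of Bootle, Cerulli, Chaidos, Groth and Petit (2016) and Bootle, Lyubashevsky, Nguyen and Seiler (2020). The gap is amplified by a product in the style of Arora, Babai, Stern and Sweedyk (1997). The bound on formulations uses the factorization argument of Yannakakis (1991), the parity systems of Grigoriev (2001) and Schoenebeck (2008), and one lemma of Kothari et al. (2017), which is stated in Section 6.1.

Section 2 gives the model and Section 3 treats equal gains. Section 4 transforms linear systems on trees into assembly systems with two gains. Section 5 constructs the encoding, and Section 6 derives the lower bounds. Section 7 discusses limitations and open questions. Logarithms are to base two.

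## 2 Formulation

Let $N=\{1,\dots,n\}$ be the periods and $J=\{1,\dots,m\}$ the components. Component 1 is the end item. Every other component $j$ supplies a unique successor $\sigma(j)$, and these links form a tree rooted at 1. Units are chosen so that one unit of $\sigma(j)$ requires one unit of $j$.

The variables $x^j_t$, $y^j_t$ and $s^j_t$ are the production, setup and closing stock of component $j$ in period $t$. The demands satisfy $d_t\ge0$, and $x^{\sigma(1)}_t$ stands for $d_t$. The problem is the assembly case of Waterer's LS-C-{G,NL}.

$$\text{(1)}\quad \text{minimize}\ \sum_{j\in J}\sum_{t\in N}\big(p^j_tx^j_t+f^j_ty^j_t+h^j_ts^j_t\big)$$

$$
\begin{array}{lll}
\text{(2)} & \mu^j_{t-1}s^j_{t-1}+x^j_t=x^{\sigma(j)}_t+s^j_t, & j\in J,\ t\in N\\
\text{(3)} & x^j_t\le C^j_ty^j_t, & j\in J,\ t\in N\\
\text{(4)} & s^j_0=s^j_n=0, & j\in J\\
\text{(5)} & x^j_t,\ s^j_t\ge0,\quad y^j_t\in\{0,1\}, & j\in J,\ t\in N
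\end{array}
$$

A *formulation* of (2)–(5) is a system of linear equations and inequalities, possibly with additional variables, whose projection contains every feasible schedule. Its *size* is the number of inequalities. Its *gap* is the least $\gamma\in[1,\infty]$ such that, for $\mathbf p=\mathbf h=\mathbf 0$ and every $\mathbf f\ge\mathbf 0$, the optimal value of (1)–(5) is at most $\gamma$ times the minimum of (1) over the formulation.

Fix any two rationals $0<\mu^-<\mu^+$. An instance is a *two-gain instance* if $n=73$ and each component has a constant capacity and a constant gain equal to $\mu^-$ or $\mu^+$. The lower bounds for these instances extend to longer horizons by appending periods without demand.

## 3 Lot sizing with equal gains

Suppose that $\mu^j_t=\mu_t$ for all $j$. Following Waterer, divide all quantities in period $t$ by $\mu_1\cdots\mu_{t-1}$. Let $\hat C^j_t$ be the scaled capacities, $X^j_t$ the cumulative scaled production, and $X^{\sigma(1)}_t$ the cumulative scaled demand. The constraints become

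$$X^j_0=0,\qquad 0\le X^j_t-X^j_{t-1}\le\hat C^j_ty^j_t,\qquad X^j_t\ge X^{\sigma(j)}_t,\qquad X^j_n=X^{\sigma(j)}_n.$$

For $t<n$, the objective coefficient of $X^j_t$ is a positive multiple of

$$p^j_t+h^j_t-\sum_{k:\,\sigma(k)=j}h^k_t-\mu_tp^j_{t+1}.$$

The costs are *Wagner–Whitin* if all of these numbers are nonnegative. This includes the case $\mathbf p=\mathbf h=\mathbf 0$.

Given a cumulative requirement $U$ and setups $\eta\in\{0,1\}^n$, define the latest plan $X=\Lambda_j(U,\eta)$ by

$$X_n=U_n,\qquad X_t=\max\{U_t,\ X_{t+1}-\hat C^j_{t+1}\eta_{t+1}\},\quad t=n-1,\dots,0.$$

For fixed $\mathbf y$, apply this rule from the end item downwards. By induction, the resulting plans are lower bounds on the plans in every feasible schedule with setups $\mathbf y$. They are feasible exactly when every $X_0$ is zero.

Each entry of a latest plan is a cumulative demand minus at most $n$ capacities, because a capacity is subtracted only when the period decreases. For fixed $n$, the set $\mathcal V_j$ of latest plans with $X_0=0$ that can arise at component $j$ therefore has polynomial size. Let $\mathcal V_{\sigma(1)}$ consist of the cumulative demand vector.

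The corresponding dynamic program gives a formulation in the usual way (Martin, Rardin and Campbell, 1990). Introduce $\pi^j(U,\eta)\ge0$ for each $U\in\mathcal V_{\sigma(j)}$ and $\eta$ with $\Lambda_j(U,\eta)_0=0$. To the linear relaxation of (2)–(5), add

$$\sum_\eta\pi^j(U,\eta)=\sum_{(U',\eta'):\ \Lambda_{\sigma(j)}(U',\eta')=U}\pi^{\sigma(j)}(U',\eta'),$$

$$\mathbf y^j=\sum_{U,\eta}\pi^j(U,\eta)\,\eta,\qquad X^j\ge\sum_{U,\eta}\pi^j(U,\eta)\,\Lambda_j(U,\eta),$$

where the first right-hand side is one for $j=1$.

Every feasible schedule satisfies this system, with $\pi$ indicating the latest plans for its setups. Conversely, take any solution and sample pairs $(U,\eta)$ from the end item downwards, using $\pi^j$ conditioned on the plan of $\sigma(j)$. This gives a random feasible schedule with marginals $\pi^j$. For Wagner–Whitin costs, its expected cost is at most the cost of the given solution.

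**Proposition 1.** *For each fixed $n$, an assembly system in which all components have the same gains has a formulation of polynomial size whose optimal value equals that of (1)–(5) for all Wagner–Whitin costs. Its gap is one, and the problem with such costs is solvable in polynomial time.* □

## 4 A polynomial transformation

A *tree system* $G$ consists of homogeneous linear equations with integer coefficients in real variables, a rooted tree, and a positive integer $L$, subject to the following conditions.

- Each node of the tree has a *bag* of at most nine variables. The bags that contain a given variable form a subtree.
- Each equation involves at most five variables, all in one bag. Its coefficients are less than $2^L$ in absolute value.
- One variable $\lambda$ in the root bag is the *scale*. Some of the other variables are *charged*.

The size $|G|$ is $L$ times the total number of nodes and equations. The *support* of a solution is the 0–1 vector that marks its nonzero charged variables. A solution is *regular* if $\lambda=1$, every charged variable is 0 or 1, and every variable is at most $2^L$ in absolute value. For a vector $\mathbf c\ge\mathbf 0$ of costs on the charged variables, $\mathrm{opt}(G,\mathbf c)$ is the least cost of the support of a solution with $\lambda\ne0$.

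This section turns $G$ into a two-gain instance. Each setup of the instance will be *free*, *barred* or *charged*, with one charged setup for each charged variable. In the applications, free setups cost nothing and barred setups have a prohibitive cost.

### 4.1 Reducing the coefficients

Consider an equation $\sum_va_vv=0$. Write $a_v=\sum_{i=0}^{L-1}a_{vi}2^i$ with $a_{vi}\in\{0,\operatorname{sign}a_v\}$, and replace the equation by

$$w_0=w_L=0,\qquad w'_{i+1}=w_{i+1},\qquad w_i=w_{i+1}+w'_{i+1}+\sum_va_{vi}v\quad(0\le i<L).$$

These equations fit in a path of bags of at most eight variables, attached to a bag that contains the original equation.

Attach one more path to the root, carrying the equations

$$e_0=1,\qquad e'_i=e_i,\qquad e_{i-1}=e_i+e'_i\quad(1\le i\le2L+3),\qquad \lambda=e_{2L+3}.$$

This fixes $\lambda=2^{-2L-3}$. In a regular solution $|w_i|\le5\cdot2^{2L}$, so multiplying such a solution by $2^{-2L-3}$ gives a solution of the new system with every variable in $[-1,1]$.

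Write each equation as two inequalities, and add $-\xi\le0$ for each charged variable $\xi$. All constraints now have the form

$$\text{(6)}\quad \sum_v\epsilon_vv\le\kappa,\qquad \epsilon_v\in\{-1,1\},\quad \kappa\in\{-1,0,1\},$$

where the sum is over a nonempty subset of a bag. Let $T=O(|G|)$ be the number of nodes.

Pad each bag to nine variables with unconstrained variables of its own. Working down from the root, colour the variables with $1,\dots,9$ so that each bag contains each colour once. The *offset* $o(v)$ of a variable is twice the depth of the highest node whose bag contains it.

### 4.2 Node components and checks

Let $\beta=\mu^+/\mu^->1$ and $\ell=\lceil\max\{2T,\mu^+\beta\}\rceil$. Measure quantities in period $t$ in units of $(\mu^+)^{t-1}$. In these units, a component with gain $\mu^+$ conserves its stock, and a component with gain $\mu^-$ retains the fraction $1/\beta$ per period. For $i=1,\dots,36$, period $2i+1$ is called *slot* $i$.

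Create a component with gain $\mu^+$ for each node. It supplies the component of the parent node, and its setups outside the slots are barred. The root component is the end item. Its scaled demand is $36\ell$ in period 73 and zero otherwise. By (4), every node component produces exactly $36\ell$ in total.

Let $x_1,\dots,x_{36}$ be the scaled production of a node component in the slots, and write $x(A)=\sum_{i\in A}x_i$. For a set $A$ of slots and an integer $K\ge0$, the *check* $x(A)\le K$ consists of two further components.

- A *probe* has gain $\mu^-$ and supplies the node component. Its setups are barred in the slots of $A$.
- A *supplier* has gain $\mu^+$ and supplies the probe. Its constant capacity, in the original units, is $C=36\ell+(\beta-1)K$. Its setups after period 2 are barred. Its setup in period 2 is barred in a *hard* check and charged in a *soft* check.

All other setups are free. Node components and probes have the constant capacity $36\ell\beta\max\{1,\mu^+\}^{72}$ in the original units, which does not bind in the schedules constructed below.

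Consider a schedule without barred setups. Summing the balance equations shows that the probe produces $36\ell+(1-1/\beta)\sum_ts_t$ in total, where $s_t$ is its scaled stock. For $i\in A$, its stock at the end of period $2i$ is at least $\beta x_i$. Its total production is therefore at least

$$\text{(7)}\quad 36\ell+(\beta-1)x(A).$$

If the supplier is not set up in period 2, then (7) is at most $C$, and so $x(A)\le K$.

Conversely, the probe attains (7) by producing $\beta x_i$ in period $2i$ for $i\in A$, and $x_i$ in slot $i$ otherwise. It then produces nothing in period 1. If $x(A)\le K$, the supplier can produce everything in period 1. A setup in period 2 adds the scaled capacity $C/\mu^+\ge\beta-1$, which is enough whenever $x(A)\le K+1$.

Since total production is fixed, an equation $x(A)=K$ with $K\le36\ell$ is imposed by hard checks on $A$ and on its complement.

### 4.3 Representing the variables

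At each node, and for the variable $v$ of each colour $i$, impose

$$x_{4i-3}+x_{4i-2}=2\ell,\qquad x_{4i-1}+x_{4i}=2\ell,\qquad x_{4i-3}+x_{4i-1}=2\ell+2o(v).$$

With $o=o(v)$, these equations say that for some real number $\bar v$,

$$\text{(8)}\quad (x_{4i-3},x_{4i-2},x_{4i-1},x_{4i})=(\ell+o+\bar v,\ \ \ell-o-\bar v,\ \ \ell+o-\bar v,\ \ \ell-o+\bar v).$$

Call $\bar v$ the value of $v$ at this node. The entries of (8) are positive when $|\bar v|\le1$.

For each inequality (6), choose a node whose bag contains its variables. Let $A$ contain slot $4i-3$ if the variable of colour $i$ has coefficient $1$, and slot $4i-1$ if it has coefficient $-1$. By (8), the inequality is equivalent to the hard check

$$x(A)\le\kappa+\sum_v(\ell+o(v)).$$

In the same way, express $\xi\le0$ by one soft check for each charged variable $\xi$.

It remains to compare a node with its parent. By (8), the cumulative production after the four slots of colour $i$ is

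$$(4i-3)\ell+o+\bar v,\qquad(4i-2)\ell,\qquad(4i-1)\ell+o-\bar v,\qquad4i\ell.$$

Let $(o,\bar v)$ and $(o',\bar v')$ belong to colour $i$ at the parent and at the child. The child's stock is always nonnegative if and only if, for every colour,

$$\text{(9)}\quad |\bar v'-\bar v|\le o'-o.$$

If both bags have the same variable of colour $i$, then $o'=o$, and (9) forces equal values. Otherwise the child is the highest node containing its variable. Then $o'\ge o+2$, and (9) holds for all values in $[-1,1]$.

A schedule without barred setups thus gives each variable a single value, and these values satisfy (6). A charged variable can be nonzero only if its charged setup is performed. Conversely, a regular solution, scaled as in Section 4.1 and with padding variables zero, defines a feasible schedule through (8).

**Proposition 2.** *A tree system $G$ can be transformed in polynomial time into the constraints of a two-gain instance with $O(|G|)$ components such that*

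1. *for every feasible schedule without barred setups, $G$ has a solution with $\lambda\ne0$ whose support is at most the schedule's vector of charged setups, and*
2. *for every regular solution of $G$, there is a feasible schedule without barred setups whose vector of charged setups equals its support.* □

The number of components can be increased at will by adding components that supply the end item and have gain $\mu^+$, free setups and nonbinding capacity.

## 5 Testing binary vectors

### 5.1 The test

Let $k\ge2$, and set

$$b=2^k,\qquad B=6k,\qquad R=(2B)^k,\qquad \Delta=B!,\qquad M=2R^2\Delta^k+1.$$

For $0\le h\le k$, let $Z_h$ be the set of integer multiples of $\Delta^{-h}$ of absolute value at most $R(2B)^h$. These sets increase with $h$. Encode a vector $\mathbf z=(z_0,z_1,\dots)$ by the number

$$\langle\mathbf z\rangle=\sum_iM^iz_i.$$

If $\sum_iM^ia_i=0$ for integers $|a_i|<M$, then successive reduction modulo $M$ shows that every $a_i$ is zero. Hence the encoding is injective on vectors of a given length with entries in $Z_k$.

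Let $\mathbf g$ be a list of $2^h$ integer polynomials of degree at most two, and put $\mathbf g(\mathbf z)=\sum_ig_i(z_i)$. For a vector $\mathbf z$ with first half $\mathbf z'$ and second half $\mathbf z''$, define

$$\mathbf z[j]=(1-j)\mathbf z'+j\mathbf z'',$$

and define $\mathbf g[j]$ likewise. Then $\mathbf g[j](\mathbf z[j])$ is a polynomial in $j$ of degree at most three, and its values at 0 and 1 add up to $\mathbf g(\mathbf z)$.

The system $\mathcal T_h(\mathbf g)$ has three distinguished variables $(\lambda,u,v)$ in its root bag. Its purpose is to verify that $(u,v)=\lambda(\langle\mathbf z\rangle,\mathbf g(\mathbf z))$ for some $\mathbf z$.

For $h=0$, it has charged variables $\xi_{-R},\dots,\xi_R$ and the equations

$$\text{(10)}\quad \lambda=\sum_i\xi_i,\qquad u=\sum_ii\,\xi_i,\qquad v=\sum_ig_0(i)\,\xi_i.$$

The sums are written with partial sums along a path. Each bag holds one $\xi_i$ and the three partial sums on either side of it.

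For $h\ge1$, the root bag holds $\lambda,u,v$, two variables $u',u''$, and the four coefficients of a polynomial $P$ of degree at most three. The equations are

$$\text{(11)}\quad u=u'+M^{2^{h-1}}u'',\qquad v=P(0)+P(1),$$

$$\text{(12)}\quad u_j=(1-j)u'+ju'',\qquad v_j=P(j),\qquad j=0,\dots,B-1.$$

For each $j$, the root has a child whose bag is obtained by replacing $u,v$ with $u_j,v_j$. Below this child is a copy of $\mathcal T_{h-1}(\mathbf g[j])$ on the variables $(\lambda,u_j,v_j)$. The bag and equation limits of Section 4 are met.

First let $\mathbf z$ be an integer vector with entries at most $(2B)^{k-h}$ in absolute value. Then $(1,\langle\mathbf z\rangle,\mathbf g(\mathbf z))$ extends to a solution of $\mathcal T_h(\mathbf g)$ in which $B^h$ charged variables are one and the others are zero. For $h=0$, set $\xi_{z_0}=1$. For $h\ge1$, take $u'=\langle\mathbf z'\rangle$, $u''=\langle\mathbf z''\rangle$ and $P(j)=\mathbf g[j](\mathbf z[j])$, and apply induction to each $\mathbf z[j]$.

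Now take any solution with $\lambda\ne0$, and rescale it so that $\lambda=1$. Call a copy of $\mathcal T_h(\mathbf g)$ *correct* if its variables satisfy $(u,v)=(\langle\mathbf z\rangle,\mathbf g(\mathbf z))$ for some $\mathbf z$ with entries in $Z_h$. By (10), a copy with $h=0$ has at least one nonzero charged variable, and at least two if it is not correct.

A copy with $h\ge1$ is correct whenever four of its $B$ immediate subcopies are correct. To see this, let their indices be $j_1,\dots,j_4$ and their vectors be $\mathbf z^1,\dots,\mathbf z^4$. Put

$$\boldsymbol\zeta(j)=\frac{(j_2-j)\mathbf z^1+(j-j_1)\mathbf z^2}{j_2-j_1}.$$

For $j=0,\dots,B-1$, the entries of $\boldsymbol\zeta(j)$ lie in $Z_h$. Both $\langle\boldsymbol\zeta(j)\rangle$ and $u_j$ are affine in $j$, and they agree at $j_1$ and $j_2$, so they agree for every $j$. Injectivity of the encoding gives $\boldsymbol\zeta(j_3)=\mathbf z^3$ and $\boldsymbol\zeta(j_4)=\mathbf z^4$.

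Let $\mathbf z$ be the concatenation of $\boldsymbol\zeta(0)$ and $\boldsymbol\zeta(1)$, so that $\mathbf z[j]=\boldsymbol\zeta(j)$. The polynomials $P(j)$ and $\mathbf g[j](\mathbf z[j])$ have degree at most three and agree at four points. They are therefore identical, and (11) gives $(u,v)=(\langle\mathbf z\rangle,\mathbf g(\mathbf z))$.

Thus an incorrect copy with $h\ge1$ has at least $B-3$ incorrect immediate subcopies. If $\mathcal T_k(\mathbf g)$ is incorrect, the number of nonzero charged variables is at least

$$B^k+(B-3)^k\ \ge\ B^k+B^k(1-3k/B)\ =\ \tfrac32B^k.$$

Finally, let $\mathbf a\in\{0,\dots,2^b-1\}^b$. Define $\mathcal T(\mathbf a)=\mathcal T_k(\mathbf g)$, where

$$g_i(z)=a_iz+W^{i+1}(z^2-z),\qquad W=2\Delta^{2k}R^4(\|\mathbf a\|_1+1)+1.$$

Suppose that $\mathbf z$ has entries in $Z_k$ and that $v=\mathbf g(\mathbf z)$ is an integer between 0 and $\|\mathbf a\|_1$. Then

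$$\Delta^{2k}(\mathbf a\cdot\mathbf z-v)+\sum_iW^{i+1}\Delta^{2k}(z_i^2-z_i)=0.$$

The coefficient of each power of $W$ is an integer of absolute value less than $W$, so all of them vanish. Hence $\mathbf z$ is binary and $\mathbf a\cdot\mathbf z=v$.

The system has $O(B^kR)$ nodes and equations. Its coefficients, and the values in the solutions constructed from binary vectors, have $2^{O(k)}$ bits.

**Proposition 3.** *The tree system $\mathcal T(\mathbf a)$ has size $2^{O(k\log k)}$, can be constructed in time $2^{O(k\log k)}$, and has the following properties.*

1. *For every $\mathbf z\in\{0,1\}^b$, there is a regular solution with $u=\langle\mathbf z\rangle$, $v=\mathbf a\cdot\mathbf z$, and exactly $B^k$ nonzero charged variables.*
2. *Every solution with $\lambda\ne0$ has at least $B^k$ nonzero charged variables.*
3. *If such a solution has fewer than $\frac32B^k$ of them, and $v/\lambda\in\{0,\dots,\|\mathbf a\|_1\}$, then $(u,v)=\lambda(\langle\mathbf z\rangle,\mathbf a\cdot\mathbf z)$ for some $\mathbf z\in\{0,1\}^b$.* □

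### 5.2 Products

Let $G$ and $G'$ be tree systems. For each charged variable $\xi$ of $G$, attach a copy of $G'$ with scale $\xi$ below a bag containing $\xi$. In the resulting system $G\circ G'$, the charged variables are those of the copies, and $L$ is the larger of the two original parameters.

Regular solutions with supports $\mathbf y$ and $\mathbf y'$ combine into a regular solution with support $\mathbf y\otimes\mathbf y'$, by using the zero solution in every copy whose scale is zero. In an arbitrary solution, a copy with nonzero scale $\xi$ contributes at least $c_\xi\,\mathrm{opt}(G',\mathbf c')$ to the cost under $\mathbf c\otimes\mathbf c'$. Therefore

$$\text{(13)}\quad \mathrm{opt}(G\circ G',\mathbf c\otimes\mathbf c')\ \ge\ \mathrm{opt}(G,\mathbf c)\,\mathrm{opt}(G',\mathbf c').$$

There are at most nine charged variables per node, so the $r$-fold product $G^r$ has size at most $(10|G|)^r$.

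## 6 Implications of the transformation

### 6.1 Formulations

The lower bound on formulations uses a single instance together with a family of cost vectors. Each cost vector expresses parity equations that are far from satisfiable, although a small formulation cannot detect this for every member of the family. Below, $\mathbb E$ is the average over a cube $\{-1,1\}^\nu$, and $w_I=\prod_{i\in I}w_i$.

**The cited lemma.** The nonnegative rank of a matrix is the least number of nonnegative rank one matrices that sum to it. The following is Lemma 2.3 of Kothari et al. (2017), with their Definitions 2.1 and 2.2 written out.

**Lemma 1** (Kothari, Meka and Raghavendra). *There are a constant $\alpha\ge1$ and, for each $\omega$, a function $\Gamma:\{0,1\}^\omega\times\{0,1\}^\omega\to\{-1,1\}$ with the following property. Let $H\ge0$ be a function on $\{-1,1\}^\nu$ with $\mathbb E H=1$, and let $\omega\ge\alpha\log\nu$. Suppose that the matrix with entries*

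$$H\big(\Gamma(\rho_1,q_1),\dots,\Gamma(\rho_\nu,q_\nu)\big),\qquad \boldsymbol\rho,\mathbf q\in(\{0,1\}^\omega)^\nu,$$

*has nonnegative rank at most $2^{\omega\delta/\alpha}$ for a positive integer $\delta$. Then*

$$\text{(14)}\quad H=H_0+\sum_i\pi_iQ_i\Big(1+\sum_{I\ne\emptyset}\epsilon_{iI}\,w_I\Big),$$

*where $H_0\ge0$, $\mathbb E H_0\le2^{-\omega\delta/\alpha}$, $\pi_i\ge0$, $\sum_i\pi_i\le1$ and $|\epsilon_{iI}|\le2^{-\omega|I|/2}$. Each $Q_i$ is the indicator of a subcube that fixes at most $\delta$ coordinates, scaled so that $\mathbb E Q_i=1$.*

**Parity equations.** Let $D$ be a large even integer. Choose $D^4$ functions $\chi_e$ of $D^2$ variables independently at random. Each is a uniform sign $\tau_e$ times a product of eleven variables drawn uniformly with replacement. For a set $F$ of indices, let $\chi_F=\prod_{e\in F}\chi_e$, and let $V(F)$ be the set of variables on which $\chi_F$ depends. With positive probability, both of the following hold.

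- (a) $|V(F)|\ge|F|$ whenever $|F|\le2D$.
- (b) For every $\mathbf w$, at least a fraction $\frac12-\frac1D$ of the values $\chi_e(\mathbf w)$ are $-1$.

Indeed, if (a) fails for a set of size $i$, then its $11i$ draws contain fewer than $6i$ distinct variables. At least $5i$ draws then repeat an earlier draw, and each does so with conditional probability at most $22/D$. So (a) fails with probability at most $\sum_{i\ge1}D^{4i}2^{11i}(22/D)^{5i}$. By Hoeffding's inequality, (b) fails with probability at most $2^{D^2}\exp(-2D^2)$. Both bounds tend to zero.

Fix functions satisfying (a) and (b), and put

$$\varphi(\mathbf w)=\frac76-\frac1{6D^4}\sum_e\chi_e(\mathbf w).$$

This is one plus a third of the fraction of violated equations $\chi_e=1$. Thus $\mathbb E\varphi=\frac76$ and $\varphi\ge\frac76-\frac1{3D}$.

Let $7\le r\le D$, and take $r$ copies of these functions on disjoint sets of variables. Property (a) also holds for the union of the copies. On the resulting $\nu=rD^2$ variables, define

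$$\Phi=\varphi(\mathbf w^1)\cdots\varphi(\mathbf w^r).$$

Then

$$\text{(15)}\quad \mathbb E\Phi=(7/6)^r,\qquad \min\Phi\ \ge\ (7/6)^r\Big(1-\frac{2}{7D}\Big)^r\ \ge\ \tfrac57(7/6)^r\ >\ 2.$$

**The instance.** Set $\omega=\lceil12\alpha\log\nu\rceil$, and let $b=2^k$ be the least power of two that is at least $D^22^\omega$. Then $k=O(\log D)$. Label $D^22^\omega$ of the $b$ coordinates by the pairs $(i,q)$ with $1\le i\le D^2$ and $q\in\{0,1\}^\omega$.

The tree system $G$ has root bag $\{\lambda,u\}$. For every nonempty set $U$ of at most eleven coordinates, attach the test $\mathcal T(\mathbf 1_U)$ on the variables $(\lambda,u,v_U)$, where $\mathbf 1_U$ is the indicator vector of $U$. Below the root bag of this test, use partial sums to add charged variables $\theta_{U,0},\dots,\theta_{U,|U|}$ and the equations

$$\lambda=\sum_j\theta_{U,j},\qquad v_U=\sum_jj\,\theta_{U,j}.$$

By Proposition 3, each $\mathbf z\in\{0,1\}^b$ gives a regular solution. Denote its support by $\mathbf y(\mathbf z)$. The size of $G$ is $2^{O(k\log k)}$, so applying Proposition 2 to $G^r$ yields a two-gain instance with $2^{O(r\log D\log\log D)}$ components.

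**The costs.** Let $\mathbf q=(q_1,\dots,q_{D^2})$. For each $e$, put $U=\{(i,q_i):i\in V(\{e\})\}$ and define a cost vector $\mathbf c_{e,\mathbf q}$ for $G$ as follows.

- Each charged variable of the test for $U$ costs $2/(3B^k)$.
- The variable $\theta_{U,j}$ costs $1/3$ if $\tau_e(-1)^j=1$, and $2/3$ otherwise.
- All other costs are zero.

Let $\mathbf c_{\mathbf q}$ be the average of these vectors over $e$. With $w_i=(-1)^{z_{(i,q_i)}}$, the cost $\mathbf c_{e,\mathbf q}\cdot\mathbf y(\mathbf z)$ is $1$ if $\chi_e(\mathbf w)=1$ and $4/3$ otherwise. Hence

$$\text{(16)}\quad \mathbf c_{\mathbf q}\cdot\mathbf y(\mathbf z)=\varphi(\mathbf w).$$

Now consider any solution of $G$ with $\lambda\ne0$. Under $\mathbf c_{e,\mathbf q}$, the test costs at least $2/3$ and the $\theta$ variables cost at least $1/3$. Suppose that the total is less than $4/3$. Then exactly one $\theta_{U,j}$ is nonzero, its index satisfies $\tau_e(-1)^j=1$, and the test has fewer than $\frac32B^k$ nonzero charged variables. By Proposition 3, $u/\lambda=\langle\mathbf z\rangle$ for a binary $\mathbf z$ whose associated $\mathbf w$ satisfies $\chi_e(\mathbf w)=1$.

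All tests share $u$ and $\lambda$, so this $\mathbf z$ is the same for every such $e$. It follows that

$$\text{(17)}\quad \mathrm{opt}(G,\mathbf c_{\mathbf q})\ge\min\varphi.$$

For $\mathbf q=(\mathbf q^1,\dots,\mathbf q^r)$, give the charged setups of the lot sizing instance the costs $\mathbf c_{\mathbf q^1}\otimes\cdots\otimes\mathbf c_{\mathbf q^r}$. Give each barred setup the cost $(7/6)^r$, and each free setup the cost zero. Call this vector $\mathbf f_{\mathbf q}$. By Proposition 2, (13), (15) and (17),

$$\text{(18)}\quad \text{every feasible schedule costs at least }\tfrac57(7/6)^r\text{ under every }\mathbf f_{\mathbf q}.$$

For $\boldsymbol\rho=(\boldsymbol\rho^1,\dots,\boldsymbol\rho^r)$, define binary vectors $\mathbf z^1,\dots,\mathbf z^r$ by $(-1)^{z^j_{(i,q)}}=\Gamma(\rho^j_i,q)$, with unlabelled coordinates zero. By Section 5.2 and Proposition 2, there is a feasible schedule without barred setups whose charged setups are $\mathbf y(\mathbf z^1)\otimes\cdots\otimes\mathbf y(\mathbf z^r)$. By (16), its cost under $\mathbf f_{\mathbf q}$ is

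$$\text{(19)}\quad \Phi\big(\Gamma(\rho_1,q_1),\dots,\Gamma(\rho_\nu,q_\nu)\big).$$

**The value of a small formulation.** Take a formulation of size at most $2^D$. Suppose, for a contradiction, that its optimal value is at least 2 for every $\mathbf f_{\mathbf q}$.

By linear programming duality, $\mathbf f_{\mathbf q}\cdot\mathbf y-2$ equals, on the formulation, a nonnegative constant plus a nonnegative combination of the slacks of its inequalities. Evaluate this identity at one lift of the schedule for each $\boldsymbol\rho$. The matrix obtained by subtracting 2 from (19) then has nonnegative rank at most $2^D+1$.

Set $\delta=D/2$. Since $2^{\omega\delta/\alpha}\ge\nu^{6D}\ge2^D+1$, Lemma 1 gives a representation (14) of

$$H=\frac{\Phi-2}{(7/6)^r-2}.$$

Define $\psi=\sum_{|F|\le D}\chi_F$, where $F$ ranges over subsets of the $rD^4$ parity functions in all copies. This function has three properties.

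First, $|\psi|\le(rD^4+1)^D\le\nu^{4\delta}$.

Second, $\mathbb E[\psi\chi_F]=1$ for $|F|\le D$. This holds because, by (a), $\chi_F\chi_{F'}$ has mean zero for every other $F'$ in the sum. The function $\Phi$ is a linear combination of functions $\chi_F$ with $|F|\le r$, and its coefficients sum to $(\frac76-\frac16)^r=1$. Hence $\mathbb E\psi=\mathbb E[\psi\Phi]=1$, and

$$\text{(20)}\quad \mathbb E[\psi H]=\frac{-1}{(7/6)^r-2}<-(6/7)^r.$$

Third, $\mathbb E[\psi Q]\ge0$ for every $Q\ge0$ that depends only on a set $V$ of at most $D$ variables. Only the sets $F$ with $|F|\le D$ and $V(F)\subseteq V$ contribute to this mean. The symmetric difference of two such sets has size at most $2D$, and therefore by (a) has size at most $|V|\le D$. These sets thus form a group. For each $\mathbf w$, the map $F\mapsto\chi_F(\mathbf w)$ is a character of this group, so its sum over the group is nonnegative.

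Now apply these properties to (14). For $|I|\le\delta$, the functions $Q_i(1\pm w_I)$ are nonnegative and depend on at most $D$ variables. Hence

$$|\mathbb E[\psi Q_iw_I]|\le\mathbb E[\psi Q_i].$$

For larger $I$, the first property gives $|\mathbb E[\psi Q_iw_I]|\le\nu^{4\delta}$. Since $2^{-\omega/2}\le\nu^{-6}$, we have $\sum_{|I|=j}|\epsilon_{iI}|\le\nu^{-5j}$. Consequently

$$\mathbb E\Big[\psi Q_i\Big(1+\sum_{I\ne\emptyset}\epsilon_{iI}w_I\Big)\Big]\ \ge\ \mathbb E[\psi Q_i]\Big(1-\sum_{j\ge1}\nu^{-5j}\Big)-\nu^{4\delta}\sum_{j>\delta}\nu^{-5j}\ \ge\ -\nu^{-\delta}.$$

Also $\mathbb E[\psi H_0]\ge-\nu^{4\delta}\nu^{-12\delta}$. Adding these bounds, and using $\nu\ge4$ and $\delta\ge r/2$, gives

$$\mathbb E[\psi H]\ \ge\ -2\nu^{-\delta}\ \ge\ -2^{1-r}\ >\ -(6/7)^r,$$

which contradicts (20).

The formulation therefore has value less than 2 for some $\mathbf f_{\mathbf q}$. By (18), its gap is at least $\frac5{14}(7/6)^r$. The argument is unchanged if the instance is first padded with extra components.

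**Theorem 1.** *Fix rationals $0<\mu^-<\mu^+$. There is a constant $\kappa$ such that the following holds for every sufficiently large even $D$, every integer $r$ with $7\le r\le D$, and every $m\ge2^{\kappa r\log D\log\log D}$. There is a feasible two-gain instance with $m$ components for which every formulation of size at most $2^D$ has gap at least $\frac13(7/6)^r$.* □

Two choices of the parameters are of particular interest. For the first, let $D$ be the least even integer that is at least $(\log m)^a$, and take $r$ as large as the theorem permits. For the second, fix $r$ with $\frac13(7/6)^r>\gamma$, and take $D$ as large as the theorem permits.

**Corollary 1.** *Fix rationals $0<\mu^-<\mu^+$ and constants $a,\gamma\ge1$. There is a constant $c>0$ such that, for all sufficiently large $m$,*

1. *there is a two-gain instance with $m$ components for which every formulation of size at most $2^{(\log m)^a}$ has gap at least $m^{c/(\log\log m\,\log\log\log m)}$, and*
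2. *there is a two-gain instance with $m$ components for which every formulation with gap at most $\gamma$ has size at least $2^{m^{c/\log\log m}}$.* □

### 6.2 Approximation

Consider the subset sum problem of deciding whether $\mathbf a\cdot\mathbf z=A$ has a binary solution, where $0\le A\le\|\mathbf a\|_1$. After padding with zeros, assume that $\mathbf a$ has $b=2^k$ entries, each less than $2^b$.

First charge the variables $\xi_i$ and $\xi'_i$ in the system

$$\xi_i+\xi'_i=\lambda\quad(0\le i<b),\qquad \sum_ia_i\xi_i=A\lambda.$$

Written with partial sums, this is a tree system of polynomial size. It has a regular solution with $b$ nonzero charged variables if the answer is yes. Otherwise every solution with $\lambda\ne0$ has more than $b$. Proposition 2, with cost one on charged setups and $b+1$ on barred setups, shows that two-gain instances are NP-hard.

For a gap, let $G$ instead be $\mathcal T(\mathbf a)$ with the additional equation $v=A\lambda$, and apply Proposition 2 to $G^r$. Give charged setups cost one and barred setups cost $(\frac32B^k)^r$. If the answer is yes, there is a schedule of cost $B^{kr}$. If it is no, Proposition 3 and (13) show that every feasible schedule costs at least $(\frac32)^rB^{kr}$. The construction takes time $2^{O(rk\log k)}$, which is $b^{O(\log\log b)}$ for fixed $r$.

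Now take $r=\lceil b^{1/4}\rceil$, and pad the instance so that $\log m=\Theta(rk\log k)$. Then $k=O(\log\log m)$, and

$$(3/2)^r=m^{\Omega(1/(\log\log m\,\log\log\log m))}.$$

The standard reduction turns a 3-SAT formula on $\nu$ variables into a subset sum instance with $b=O(\nu^3)$. Time polynomial in $m$ is then $2^{o(\nu)}$. The exponential time hypothesis (Impagliazzo and Paturi, 2001) excludes deciding 3-SAT in this time.

**Theorem 2.** *Fix rationals $0<\mu^-<\mu^+$. On two-gain instances with nonnegative setup costs and $\mathbf p=\mathbf h=\mathbf 0$, problem (1)–(5) is NP-hard. Furthermore,*

1. *it has no polynomial time constant factor approximation unless every problem in NP can be solved in time $\nu^{O(\log\log\nu)}$ on inputs of length $\nu$, and*
2. *for some $c>0$, it has no polynomial time approximation with ratio $m^{c/(\log\log m\,\log\log\log m)}$ unless the exponential time hypothesis fails.* □

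## 7 Concluding remarks

For capacitated assembly systems with setup costs, constant gains and a fixed horizon of at least 73 periods, tractability depends on whether one rescaling removes all of the gains. Section 3 gave an exact compact formulation when it does. Sections 4 to 6 showed that any two distinct gains force an almost polynomial gap on every cost-independent linear formulation of quasi-polynomial size. Waterer's componentwise rescaling is a linear change of variables, so the same bounds hold for his problem with time dependent production multipliers.

These are worst case results. They use time-varying setup costs, many components, and exact satisfaction of the capacity constraints. The values represented in (8) can be exponentially small, so there is no conflict with the nearly feasible solutions of Bienstock and Muñoz (2018).

No attempt was made to minimize the number of periods, and no matching upper bound on the gap is claimed. The results also leave open the case of a fixed number of components with a long horizon, and the single item problem with general backlogging gains.
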